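# A Sharp Communication Threshold for Certifying $\ell_2$-Regularized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training methods use the duality gap to certify the accuracy of a model. For an $\ell_2$-regularized linear model with a smooth convex loss and condition number $1+\kappa$, the gap can exceed the true error by a factor $1+\kappa$. We ask how much communication a tighter certificate needs. The samples are split among devices that share randomness and a given model in $\mathbb R^d$, and $\kappa$ is fixed.

For the logistic, squared hinge and Huber losses we find a sharp threshold. Every factor above $1+\kappa$ is achievable with a constant number of scalars per link. Every factor below $1+\kappa$ requires $\Omega(d/\log d)$ bits across every cut of the network, for any number of rounds and any local computation. Least squares is an exception: every factor $\alpha>1$ is achievable with $O(d^{1-c})$ scalars per link, for some $c>0$. For $2\le\alpha\le\kappa/1024$ and at least $\sqrt{\kappa/\alpha}/8$ devices, the optimal exponent is $1-\Theta(\sqrt{\alpha/\kappa})$. Our main tool is a smoothness theorem for interactive protocols, derived from hypercontractivity at imaginary correlation.

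## 1 Introduction

When training data stays on user devices, no participant sees the whole objective. Finding out how far a model is from optimal then becomes a communication problem. It arises when deciding whether to stop training, or whether a deployed model needs retraining after the data has changed.

Primal-dual frameworks answer with the duality gap [Dünner et al., 2016; Smith et al., 2018]. He, Bian and Jaggi [2018] brought this certificate to decentralized networks as part of CoLa. Their Proposition 1 bounds a global gap through local tests, in which neighbors compare $d$-dimensional gradients. This raises two questions. Does a certificate need messages as large as the model? And can it be tighter than the duality gap?

We show that the two questions are linked. For the usual classification and robust regression losses, the duality gap can be estimated at almost no cost. Improving its worst-case factor by any fixed amount costs nearly a full vector.

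**Contributions.** Call a certificate $\alpha$-tight if it lies between the true error and $\alpha$ times the true error, up to a rounding tolerance. We consider smooth, $\ell_2$-regularized, sample-partitioned problems with fixed condition number $1+\kappa$.

- *A sharp threshold:* For the logistic, squared hinge and Huber losses, $O(1)$ scalars per link suffice if $\alpha>1+\kappa$. If $\alpha<1+\kappa$, then $\Omega(d/\log d)$ bits are necessary. In the second case, certifying costs as much as running gradient descent to constant relative accuracy, up to logarithmic factors (Theorems 1 and 2).
- *The special role of least squares:* Quadratic losses admit certificates of size $d^{1-\Omega(1)}$ for every $\alpha>1$. No other loss with $\ell'(0)\ne0$ does. With enough devices and $2\le\alpha\le\kappa/1024$, the exponent for least squares is $1-\Theta(\sqrt{\alpha/\kappa})$ (Theorems 1–3).
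- *A tool for lower bounds:* Consider a $C$-bit protocol on $\rho$-correlated Gaussian vectors. For $r\le C$, its acceptance probability agrees with a polynomial of degree below $r$, up to error $(10|\rho|\sqrt{C/r})^r$ (Proposition 1). This lets us apply moment matching to fully interactive protocols.

### 1.1 Problem statement

**Setup.** We use formulation (B) of He et al. [2018] with a quadratic regularizer:
$$
F(w):=\tfrac12\|w\|^2+\sum_{i=1}^n\ell_i(A_i^\top w),\qquad \mathcal E:=F(w)-\min F. \tag{B}
$$
Each $\ell_i$ is convex and $1$-smooth. The matrix $A\in\mathbb R^{d\times n}$ has spectral norm $\|A\|\le\sqrt\kappa$. A problem with regularizer $\frac\tau2\|w\|^2$ and $1/\mu$-smooth losses takes this form after rescaling, with $\kappa=\|A\|^2/(\tau\mu)$.

Let $g:=\nabla F(w)$. At the dual point $x_i=-\ell_i'(A_i^\top w)$, the duality gap equals $\frac12\|w-Ax\|^2=\frac12\|g\|^2$. Strong convexity and smoothness give
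$$
\mathcal E\le\tfrac12\|g\|^2\le(1+\kappa)\,\mathcal E. \tag{1}
$$

**Data partitioning.** There are $K\ge2$ nodes. Node $k$ holds the columns and losses indexed by $\mathcal P_k$, and all nodes know the model $w$. Thus $g=w+\sum_kh_k$, where $h_k:=\sum_{i\in\mathcal P_k}\ell_i'(A_i^\top w)A_i$ is local.

To count bits, we fix a range $\Gamma\ge d$ with $\|w\|,\|h_k\|\le\Gamma$, and a tolerance $\varepsilon\in(0,1]$. A *scalar* is a number with $O(\log(K\Gamma/\varepsilon))$ bits.

**Network topology.** The network is any connected undirected graph. Nodes have shared randomness and unlimited computing power. They send bits on a schedule fixed in advance, so that silence carries no information. The number of rounds is unrestricted.

**Definition 1 (Certificate).** An *$\alpha$-tight certificate* for a class of instances is a protocol in which node 1 outputs a number $\hat G$. On every instance of the class, with probability at least $2/3$,
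$$
\mathcal E\le\hat G\le\alpha\,\mathcal E+\varepsilon .
$$

Taking medians amplifies the success probability. Unless stated otherwise, constants may depend on $\kappa$, $\alpha$ and the loss.

### 1.2 Related work

Lower bounds for distributed optimization mostly concern the computation of a solution. They count either rounds [Arjevani and Shamir, 2015; Scaman et al., 2017] or bits [Vempala et al., 2020; Ghadiri et al., 2024]. Our output is a single number, needed only up to a constant factor, on a well-conditioned instance. Proof labeling schemes [Korman et al., 2010] study verification with a witness supplied by a prover. Our nodes receive no witness.

The closest earlier result concerns the vector-in-subspace problem, in which a vector held by one party lies either in the other party's subspace or in its orthogonal complement. Raz [1999] gave an $O(\sqrt d)$ protocol, and Klartag and Regev [2011] proved an $\Omega(d^{1/3})$ lower bound. Using the vector as a gradient and the subspace as least-squares data, their theorem gives $\Omega(d^{1/3})$ bits for every $\alpha<1+\kappa$. We raise this to $\Omega(d/\log d)$ for the losses above. Theorem 1 shows that no quadratic instance can give such a bound.

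Exponents of the form $1-1/r$ also appear for Forrelation and its communication versions [Bansal and Sinha, 2021; Sherstov et al., 2021]. There the gap between the two cases is exponentially small in $r$. Theorem 3 needs a much larger gap, and obtains it with $2r$ parties.

The case $r=1$ of Proposition 1 is known. It is closely related to the Gap-Hamming lower bound [Chakrabarti and Regev, 2012], and follows from Hadar et al. [2019]. For Boolean inputs, Fourier growth estimates bound the $r$-th Taylor coefficient by $O(C^r)$ [Girish et al., 2021] and the second by $\tilde O(C^{3/2})$ [Girish et al., 2023]. Those estimates control a larger quantity than ours. Our application needs the order $C^{r/2}$, which we derive from an inequality of Beckner [1975].

Several other ingredients are borrowed. Moment matching is a standard method in functional estimation [Lepski et al., 1999; Cai and Low, 2011]. Li and Woodruff [2016] found a similar contrast between polynomial and non-polynomial spectral functions in streaming. Our protocol combines norm sketches [Alon et al., 1999], products of independent sketches [Braverman et al., 2018], and moment-based error estimates for linear systems [Golub and Meurant, 2010].

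## 2 The decentralized certificate

Let $T_r$ be the Chebyshev polynomial of degree $r\ge1$. Define
$$
p_r(t):=\frac{T_r(1+\frac2\kappa)-T_r\big(1+\frac{2-2t}\kappa\big)}{t\,\big(T_r(1+\frac2\kappa)-1\big)}=\sum_{j=1}^rc_jt^{j-1},\qquad
\alpha_r:=1+\frac2{T_r(1+\frac2\kappa)-1}.
$$
Since $|T_r|\le1$ on $[-1,1]$, we have
$$
1\le t\,p_r(t)\le\alpha_r\qquad\text{for }t\in[1,1+\kappa]. \tag{2}
$$
Note that $p_1=1$ and $\alpha_1=1+\kappa$. The inequality $T_r(1+x)\ge1+r^2x$ for $x\ge0$ gives $\alpha_r\le1+\kappa/r^2$.

For quadratic losses, the Hessian $H=I+\sum_kH_k$ is constant, and node $k$ knows $H_k$.

> **Algorithm 1: Sketched certificate of order $r$**
>
> **Input:** Sketch size $m$ and margin $\delta\in(0,1]$. Shared matrices $S_1,\dots,S_r\in\mathbb R^{m\times d}$ with independent uniform entries $\pm1/\sqrt m$.
>
> 1. Compute $S_jg=S_jw+\sum_kS_jh_k$ for $j=1,\dots,r$, and set $y_1:=S_1g$.
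> 2. For $j=2,\dots,r$, compute $y_j:=S_j\big(I+\sum_kH_k\big)S_{j-1}^\top y_{j-1}$.
> 3. Output $\hat G:=\frac{1+\delta}2\sum_jc_j\langle S_jg,y_j\rangle+\frac\varepsilon2$.

**Algorithm description.** Each sum over nodes is collected along a spanning tree and sent back, using $m$ scalars per link in each direction. For $r=1$, step 2 is empty. The algorithm then applies to every loss and estimates the duality gap. It needs no information about the spectral gap of the network.

## 3 On the cost of certification

All proofs are given in Appendix B.

**Theorem 1 (Upper bounds).** *On every connected network, an $\alpha$-tight certificate exists with the following number of scalars per link:*

- *(a) $O(1)$, if $\alpha>1+\kappa$;*
- *(b) $O(d^{1-1/r})$, if all losses are quadratic and $r$ is the least integer with $\alpha>\alpha_r$;*
- *(c) $O(d)$, if $\alpha>1$.*

Parts (a) and (b) use Algorithm 1. Part (c) runs gradient descent and reports the progress made.

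### 3.1 Nearly linear cost for non-quadratic losses

**Theorem 2 (Sharp threshold).** *Fix $\kappa>0$. Let all samples use the same convex $1$-smooth loss $\ell$, with $\ell'(0)\ne0$.*

- *(a) Suppose that $\ell''(0)=1$ and that $\ell(t)=o(t^2)$ as $t\to+\infty$. For every $1\le\alpha<1+\kappa$ there is $c>0$ such that, for all large $d$, every $\alpha$-tight certificate sends at least $c\,d/\log d$ bits across every cut of the network.*
- *(b) Suppose only that $\ell$ is not a polynomial of degree at most two. Then the same lower bound holds for some $\alpha>1$.*

*The hard instances have $w=0$ and $n=O(d)$.*

Part (a) covers the normalized logistic loss $4\log(1+e^{-t})$, the squared hinge loss $\frac12(1-t)_+^2$, and the Huber loss of the residual $t-\frac12$. For these losses, Theorems 1 and 2 determine the cost per link up to logarithmic factors on every tree network, for every $\alpha>1$ other than $1+\kappa$.

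In the hard instance, one node holds the gradient and another holds orthogonal samples. If the gradient is spread evenly over the samples, a step along it meets the full curvature $1+\kappa$. If it is concentrated on a small fraction of them, the step moves those samples into the flat part of the loss, and only the regularizer resists. The two cases have the same duality gap, but their errors differ by a factor close to $1+\kappa$. We perturb both cases slightly so that all their moments agree, and show that short protocols then cannot tell them apart.

### 3.2 Sublinear cost for least squares

**Theorem 3 (Least squares).** *Consider the losses $\ell_i(t)=\frac12(t-b_i)^2$. Let $r\ge2$ be an integer with $\kappa\ge256\,\alpha r^2$ and $K\ge2r$. If $d/r$ exceeds an absolute constant, every $\alpha$-tight certificate sends at least $c\,(d/r)^{1-1/r}$ bits in total, where $c>0$ is absolute.*

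Now fix $2\le\alpha\le\kappa/1024$ and a network with $K\ge\sqrt{\kappa/\alpha}/8$. Theorem 3 applies with $r=\lfloor\sqrt{\kappa/\alpha}/16\rfloor$. Theorem 1(b) applies with some $r\le\sqrt{\kappa/(\alpha-1)}+1$. The optimal total number of bits therefore lies between
$$
\Omega\big(d^{\,1-24\sqrt{\alpha/\kappa}}\big)\qquad\text{and}\qquad O\big(d^{\,1-\frac12\sqrt{\alpha/\kappa}}\log(\Gamma/\varepsilon)\big).
$$

### 3.3 Short protocols respond smoothly to correlation

Call standard Gaussian vectors $X,Y\in\mathbb R^d$ *$\rho$-correlated* if they are jointly Gaussian with $\mathbb E XY^\top=\rho I$.

**Proposition 1 (Smoothness).** *Consider a randomized two-party protocol with at most $C$ bits, including its output bit. Let $q(\rho)$ be its acceptance probability on $\rho$-correlated inputs, and set $q(\rho):=0$ for $|\rho|>1$. For every integer $1\le r\le C$ there is a polynomial $P$ of degree below $r$ with*
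$$
|q(\rho)-P(\rho)|\le\big(10\,|\rho|\sqrt{C/r}\big)^r\qquad\text{for all }\rho\in\mathbb R .
$$

**Remark 1.** At real correlation $\rho$, hypercontractivity bounds the total weight of the transcripts by $2^{C|\rho|}$. At imaginary correlation $i\sigma$, the bound improves to $2^{C\sigma^2}$. This square is what gives a lower bound near $d$, where real hypercontractivity would stop near $\sqrt d$.

## 4 Discussion and conclusions

For $\ell_2$-regularized logistic, squared hinge and Huber models, the duality gap has the best worst-case factor of any certificate that uses $o(d/\log d)$ bits. For least squares, tightness and communication can be traded gradually.

The lower bounds concern the certification of a given model from scratch. They do not exclude reusing full vectors that an earlier training run has already exchanged. Several questions remain open: the logarithmic gap between Theorems 1(c) and 2, the dependence of their constants on $\kappa$, the exact exponent for least squares, and a two-node version of Theorem 3. Feature-partitioned data and non-smooth regularizers are not treated here.

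## References

- N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.
- N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.
- F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011.
- W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 1975.
- V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. Woodruff, L. Yang. Matrix norms in data streams: faster, multi-pass and row-order. *ICML*, 2018.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- E. Carlen, E. Lieb, M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.*, 2004.
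- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- C. Dünner, S. Forte, M. Takáč, M. Jaggi. Primal-dual rates and certificates. *ICML*, 2016.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
- U. Girish, R. Raz, A. Tal. Quantum versus randomized communication complexity, with efficient players. *ITCS*, 2021.
- U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. *FOCS*, 2023.
- G. Golub, G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton, 2010.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
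- L. He, A. Bian, M. Jaggi. CoLa: Decentralized linear learning. *NeurIPS*, 2018.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- A. Korman, S. Kutten, D. Peleg. Proof labeling schemes. *Distributed Computing*, 2010.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- Y. Li, D. Woodruff. On approximating functions of the singular values in a stream. *STOC*, 2016.
- R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- A. Sherstov, A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. *STOC*, 2021.
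- V. Smith, S. Forte, C. Ma, M. Takáč, M. Jordan, M. Jaggi. CoCoA: A general framework for communication-efficient distributed optimization. *JMLR*, 2018.
- S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.

# Appendix

## A Definitions and quoted results

**Rectangles.** Fix the random coins of a protocol with $C$ bits. Its transcripts partition the inputs into at most $2^C$ measurable sets. Each set is a product with one factor per party.

**Mehler operator.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For complex $|z|\le1$, the operator $M_z$ multiplies the degree-$j$ Hermite component of a function by $z^j$. For measurable sets $S,T$, the function $z\mapsto\int\mathbf 1_S\,M_z\mathbf 1_T\,d\gamma$ is holomorphic and bounded by $1$ on the open unit disc. At real $z=\rho$ it equals $\Pr[X\in S,\,Y\in T]$ for $\rho$-correlated $X,Y$.

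**Beckner's inequality** [Beckner, 1975]. Let $0<|\sigma|\le1$, $p=1+\sigma^2$ and $1/p+1/p'=1$. In every dimension,
$$
\|M_{i\sigma}f\|_{L^{p'}(\gamma)}\le\|f\|_{L^p(\gamma)}. \tag{3}
$$

**Gaussian matrices** [Davidson and Szarek, 2001]. Let $m\le d$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $d\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$.

**Relative entropy.** For a random unit vector or a random rotation, $D(\cdot)$ denotes the Kullback–Leibler divergence of its law from the uniform law, in nats.

## B Proofs

Section B.1 proves Proposition 1 and two auxiliary lemmas. Section B.2 gives the two hardness lemmas. Section B.3 deduces the theorems.

### B.1 Observations and properties

**Proof of Proposition 1.** The claim is preserved by averaging, so fix the coins. The accepted inputs form a disjoint union of at most $2^C$ rectangles $S_j\times T_j$. Hence
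$$
q(z)=\sum_j\int\mathbf 1_{S_j}M_z\mathbf 1_{T_j}\,d\gamma
$$
extends $q$ holomorphically to the unit disc, with $|q|\le2^C$.

*The imaginary axis.* Let $0<|\sigma|<1$ and $p=1+\sigma^2$. Apply Hölder's inequality and (3). Then use concavity together with $\sum_j\gamma(S_j)\gamma(T_j)\le1$. This gives
$$
|q(i\sigma)|\le\sum_j\big(\gamma(S_j)\gamma(T_j)\big)^{1/p}\le2^{C(1-1/p)}\le2^{C\sigma^2}. \tag{4}
$$
The final bound also holds at $\sigma=0$.

*Shifting the real part.* Fix a real $\rho$ with $|\rho|<1$. Let $X',Y'$ be $t$-correlated, and let $W$ be an independent standard Gaussian vector. The vectors
$$
X=\sqrt{|\rho|}\,W+\sqrt{1-|\rho|}\,X',\qquad Y=\operatorname{sign}(\rho)\sqrt{|\rho|}\,W+\sqrt{1-|\rho|}\,Y'
$$
have correlation $\rho+(1-|\rho|)t$. For fixed $W$, the protocol is a $C$-bit protocol on $(X',Y')$. Call its acceptance function $q_W$. Then
$$
q\big(\rho+(1-|\rho|)t\big)=\mathbb E\,q_W(t)
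$$
for real $t\in(-1,1)$. Both sides are holomorphic on $|t|<1$, so the identity holds there too. Apply (4) to $q_W$ at $t=i\sigma/(1-|\rho|)$ to obtain
$$
|q(\rho+i\sigma)|\le2^{4C\sigma^2}\qquad\text{whenever }|\rho+i\sigma|\le\tfrac12. \tag{5}
$$

*Taylor expansion.* Put $R:=\frac14\sqrt{r/C}\le\frac14$. Cauchy's estimate on circles of radius $R$, together with (5), gives
$$
|q^{(j)}(\rho)|/j!\le2^{r/4}R^{-j}\qquad\text{for all }j\ge0\text{ and real }|\rho|\le\tfrac14 .
$$
Let $P$ be the Taylor polynomial of degree $r-1$ at zero. For $|\rho|\le\frac14$, the remainder is at most $2^{r/4}(|\rho|/R)^r$.

For $|\rho|>\frac14$ we have $|\rho|/R>1$. The same quantity then bounds $q(\rho)\in[0,1]$ and each of the $r$ terms of $P(\rho)$.

In both cases the error is at most $(r+1)2^{r/4}(|\rho|/R)^r$. Since $r+1\le2^r$ and $8\cdot2^{1/4}<10$, the claim follows. ∎

The next lemma shows that once two moments agree, a small perturbation makes all moments agree.

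**Lemma 1 (Moment matching).** *Let $\pi_0,\pi_1$ be finitely supported probability measures on $\mathbb R$ with equal means and with second moment $1$. For every $\delta>0$ there is a constant $B$ with the following property. For every integer $r\ge1$ there are probability measures $\nu_0,\nu_1$ whose moments of all orders agree and which satisfy*
$$
\int(1+x^2)\,d|\nu_b-\pi_b|\le\delta,\qquad\int x^8\,d\nu_b\le B,\qquad\int|x|^r\,d\nu_b\le(Br)^r\qquad(b=0,1).
$$

**Proof.** Fix a real even Schwartz function $V_0$ whose Fourier transform $\int V_0(x)e^{-i\omega x}dx$ equals $1$ for $|\omega|\le2$. Set
$$
V(x):=V_0(x)\Big(\frac{\sin(x/r)}{x/r}\Big)^r .
$$
The second factor is the characteristic function of a random variable with values in $[-1,1]$. In particular, all its derivatives are bounded by $1$. We use three properties of $V$.

1. Its Fourier transform equals $1$ on $[-1,1]$. So $\int V=1$, and all higher moments of $V$ vanish.
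2. The integral $\int(1+x^2)|V'''|$ is bounded independently of $r$.
3. Pointwise, $|V|\le|V_0|$ and $|x|^r|V(x)|\le r^r|V_0(x)|$.

For $L\ge1$ let $V_L(x):=V(x/L)/L$ and $f:=(\pi_0-\pi_1)*V_L$. By property 1, $f$ has the same moments as $\pi_0-\pi_1$. Its positive and negative parts therefore have a common mass $t$. Define
$$
\nu_0:=\frac{\pi_0+f_-\,dx}{1+t},\qquad\nu_1:=\frac{\pi_1+f_+\,dx}{1+t}.
$$
Their difference is proportional to $\pi_0-\pi_1-f\,dx$, so all their moments agree.

The measure $\pi_0-\pi_1$ annihilates polynomials of degree at most two. Taylor's formula thus gives
$$
f(x)=-\int y^3\int_0^1\frac{(1-u)^2}2\,V_L'''(x-uy)\,du\;d(\pi_0-\pi_1)(y).
$$
By property 2, $\int(1+x^2)|f|=O(L^{-3}\cdot L^2)=O(1/L)$, uniformly in $r$. A large $L$, independent of $r$, gives the first bound.

Finally, let both supports lie in $[-Y,Y]$. For every $j\ge1$,
$$
\int|x|^j|f|\le2^{j+1}\int\big(L^j|x|^j+Y^j\big)|V(x)|\,dx .
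$$
Property 3 now gives the other two bounds, with $j=8$ and $j=r$. ∎

The first step of the next proof is the heat-flow argument of Carlen et al. [2004] and Barthe et al. [2011]. We include it for completeness.

**Lemma 2 (Entropy contraction).** *Let $N\ge3$. Let $x$ be a random unit vector in $\mathbb R^N$, and let $U$ be an independent random element of $SO(N)$ with bounded density. Then*
$$
D(Ux)\le\frac{8\,D(U)}N\,\big(D(x)+1\big).
$$

**Proof.** Give $SO(N)$ the Frobenius metric. For a smooth positive density $f$, write its gradient as a skew matrix $\Omega(U)$, so that $\frac d{ds}f(Ue^{sB})|_{s=0}=\langle\Omega(U),B\rangle$. Its Fisher information is $I(f):=\int\|\Omega\|_F^2/f$.

For a fixed unit vector $e$, let $f^e(U)$ be the average of $f(UO)$ over rotations $O$ that fix $e$. The gradient $\bar\Omega$ of $f^e$ is the average of $O\,\Omega(UO)\,O^{-1}$. By the invariance of $f^e$, it is orthogonal to all skew matrices that annihilate $e$. Hence $\|\bar\Omega\|_F^2=2\|\bar\Omega e\|^2$, and Cauchy–Schwarz gives
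$$
I(f^e)\le2\int\|\Omega e\|^2/f .
$$
Let $\Sigma:=\mathbb E\,xx^\top$, and draw $e$ from the law of $x$. Then $\mathbb E_eI(f^e)\le2\|\Sigma\|\,I(f)$.

The heat flow commutes with the map $f\mapsto f^e$, and relative entropy is the time integral of Fisher information along the flow. Start the flow at the density of $U$ and integrate. By convexity of relative entropy,
$$
D(Ux)\le\mathbb E_eD(Ue)\le2\|\Sigma\|\,D(U).
$$

It remains to bound $\|\Sigma\|$. Let $\theta$ be uniform on the sphere and let $u$ be a unit vector. The even moments of $\sqrt N\langle\theta,u\rangle$ are at most those of a standard Gaussian, so $\mathbb E\exp(N\langle\theta,u\rangle^2/4)\le\sqrt2$. The variational formula for relative entropy gives
$$
\tfrac N4\,u^\top\Sigma u\le D(x)+\log\sqrt2 .
$$
Thus $\|\Sigma\|\le4(D(x)+1)/N$. ∎

### B.2 Main lemmas

For a convex $1$-smooth loss $\ell$ and $s>0$, define
$$
\varphi(t):=\ell(t)-\ell(0)-\ell'(0)t,\qquad\psi(x):=\max_t\big\{xt-\tfrac12t^2-\varphi(st)\big\}.
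$$
We have $0\le\varphi(t)\le t^2/2$. Consequently $\frac{x^2}{2(1+s^2)}\le\psi(x)\le\frac{x^2}2$. The maximizer satisfies $|t|\le|x|$.

**Lemma 3 (Hardness criterion).** *Assume $\ell'(0)\ne0$ and $0<s^2<\kappa$. Let $\pi_0,\pi_1$ be finitely supported probability measures with the same mean and the same second moment $v^2>0$. Put $J_b:=\int\psi\,d\pi_b$. If $J_1>\alpha J_0$, then every $\alpha$-tight certificate for the loss $\ell$ sends $\Omega(d/\log d)$ bits across every cut.*

**Proof.** Choose $\delta\in(0,0.01]$ so small that
$$
J_1-14v^2\sqrt\delta>\alpha\big(J_0+14v^2\sqrt\delta\big). \tag{6}
$$
Set $m:=\lfloor\delta d\rfloor$ and $r:=\lceil2\log_2m\rceil$. Apply Lemma 1 to the images of $\pi_0,\pi_1$ under $x\mapsto x/v$. This gives $\nu_0,\nu_1$ and a constant $B$ independent of $d$.

Fix a cut. Alice and Bob each simulate one side and place their samples on one node of that side. All other nodes have no samples.

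*Step 1: The inputs.* In case $b\in\{0,1\}$, draw $\xi_1,\dots,\xi_m$ independently from $\nu_b$, and set
$$
\rho:=\frac{\xi}{\sqrt{(1+3\delta)m}}\in\mathbb R^m .
$$
If $\|\rho\|>1$, the experiment is aborted and counted as a rejection. Otherwise draw independent standard Gaussian vectors $z_0,\dots,z_m\in\mathbb R^d$. Bob receives $Z=[z_1,\dots,z_m]$, and Alice receives
$$
X:=Z\rho+\sqrt{1-\|\rho\|^2}\;z_0 .
$$

*Step 2: The learning problem.* Alice computes $y:=v\sqrt{(1+3\delta)m/d}\,X$, and replaces it by zero if $\|y\|>2v\sqrt m$. Her columns are $N$ copies of $-y/(N\ell'(0))$.

Bob computes $Q:=Z(Z^\top Z)^{-1/2}$, which has orthonormal columns $Q_i$. His columns are $sQ_1,\dots,sQ_m$ and $N$ copies of $-\frac sN\sum_iQ_i$.

The $2N$ repeated columns contribute at most $(4v^2/\ell'(0)^2+s^2)\,m/N$ to $\|AA^\top\|$. Choose $N=O(d)$ so that this is at most $\min\{\delta,\kappa-s^2\}$. Then $\|A\|^2\le\kappa$. At $w=0$ the two local gradients are $-y$ and $0$, so the instance is admissible for large $d$. Moreover,
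$$
F(w)-F(0)=\Phi(w)-\langle y,w\rangle,\qquad\Phi(w):=\tfrac12\|w\|^2+\sum_{i=1}^m\varphi(sQ_i^\top w)+\Phi_0(w).
$$
Here $\Phi_0$ comes from the repeated columns. It is convex, and $0\le\Phi_0(w)\le\frac\delta2\|w\|^2$. The error of the model $w=0$ is the conjugate value $\mathcal E=\Phi^*(y)$.

*Step 3: The errors in the two cases differ.* With probability $1-o(1)$, the following all hold:
$$
\Big|\frac{\|\xi\|^2}m-1\Big|\le2\delta,\qquad\Big|\frac1m\sum_i\psi(v\xi_i)-J_b\Big|\le v^2\delta,\qquad\|z_0\|^2\le2d,\qquad\Big\|\frac Z{\sqrt d}-Q\Big\|\le2\sqrt\delta .
$$
The first two follow from Lemma 1 and Chebyshev's inequality. The last follows from the singular value bound in Appendix A.

On this event the experiment is not aborted, and Alice's vector before replacement is
$$
y=v\,\frac{Z\xi}{\sqrt d}+v\sqrt{(1+3\delta)m-\|\xi\|^2}\;\frac{z_0}{\sqrt d}.
$$
It follows that $\|y-vQ\xi\|\le6v\sqrt{\delta m}$ and $\|y\|\le2v\sqrt m$. In particular, no replacement occurs.

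The function $\Phi$ is $1$-strongly convex and minimized at zero. Hence $\|\nabla\Phi^*(u)\|\le\|u\|$, which gives
$$
|\Phi^*(y)-\Phi^*(vQ\xi)|\le12v^2\sqrt\delta\,m .
$$
Without the term $\Phi_0$, the maximization defining $\Phi^*(vQ\xi)$ separates in the basis $Q_i$, and its maximizer has norm at most $v\|\xi\|$. Therefore
$$
\sum_i\psi(v\xi_i)-\tfrac\delta2v^2\|\xi\|^2\le\Phi^*(vQ\xi)\le\sum_i\psi(v\xi_i).
$$
Together these estimates give $|\mathcal E/m-J_b|\le14v^2\sqrt\delta$.

Let the party simulating node 1 announce whether $\hat G\ge m(J_1-14v^2\sqrt\delta)$, and accept if so. By (6) and $\varepsilon\le1$, this test accepts with probability at least $\frac23-o(1)$ in case 1 and at most $\frac13+o(1)$ in case 0.

*Step 4: Short protocols cannot distinguish the cases.* Suppose that the test uses at most
$$
C:=\Big\lfloor\frac{\delta m}{400B^2r}\Big\rfloor=\Theta(d/\log d)
$$
bits. For large $d$ we have $r\le C$. Change the laws of $\xi_1,\dots,\xi_m$ from $\nu_0$ to $\nu_1$ one at a time, and consider the change at index $i$.

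The variables $\xi_j^2$, $j\ne i$, are independent, with means at most $1+\delta$ and fourth moments at most $B$. By Markov's inequality for the fourth central moment,
$$
\sum_{j\ne i}\xi_j^2\le(1+2\delta)m \tag{7}
$$
fails with probability $O(m^{-2})$.

Condition on all $\xi_j$ and $z_j$ with $1\le j\le m$ and $j\ne i$, and assume (7). Put
$$
\lambda:=\Big(1-\sum_{j\ne i}\rho_j^2\Big)^{1/2},\qquad\rho':=\rho_i/\lambda .
$$
Then $\lambda^2\ge\delta/(1+3\delta)$. So $\rho'$ is a fixed multiple of $\xi_i$, with $|\rho'|\le|\xi_i|/\sqrt{\delta m}$. The experiment aborts exactly when $|\rho'|>1$. Otherwise
$$
X=\sum_{j\ne i}\rho_jz_j+\lambda X',\qquad X':=\rho'z_i+\sqrt{1-\rho'^2}\;z_0 .
$$
The test is now a fixed $C$-bit protocol on the $\rho'$-correlated pair $(X',z_i)$.

Apply Proposition 1 to this protocol. The polynomial $P(\rho')$ has the same expectation under $\nu_0$ and $\nu_1$. The conditional acceptance probability therefore changes by at most
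$$
2\Big(10\sqrt{\frac Cr}\cdot\frac{Br}{\sqrt{\delta m}}\Big)^r\le2\cdot2^{-r}\le\frac2{m^2}.
$$
Summing over $i$, the acceptance probabilities in the two cases differ by $O(1/m)$. This contradicts Step 3. ∎

The second main lemma concerns $2r$ parties holding rotations $U_1,\dots,U_r,U_1',\dots,U_r'\in SO(N)$, one each. Fix a unit vector $e$, and put
$$
x_j:=U_j\cdots U_1e,\qquad x_j':=U_j'\cdots U_1'e .
$$
Under $\mathbb P_0$, the rotations are independent and uniform. Under $\mathbb P_1$, draw a uniform unit vector $z$. Then draw the two chains independently, conditioned on $x_r=z$ and on $x_r'=z$.

**Lemma 4 (Meeting chains).** *Consider a randomized protocol with $C$ bits in total, including its output bit, where $C+5\le10^{-4}N^{1-1/r}$. Then*
$$
\mathbb P_1[\text{accept}]\ge0.88\,\big(\mathbb P_0[\text{accept}]-0.01\big).
$$

**Proof.** Fix the coins. Transcripts of $\mathbb P_0$-probability below $2^{-C}/100$ have total probability at most $0.01$. Let $\mathcal R$ be the input set of any other transcript. It suffices to prove $\mathbb P_1(\mathcal R)\ge0.88\,\mathbb P_0(\mathcal R)$.

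Under $\mathbb P_0(\cdot\mid\mathcal R)$, the rotations are still independent. Each has bounded density and relative entropy at most $\bar C:=C+5$. Put $\zeta:=8\bar C/N\le8\cdot10^{-4}$. We have $D(x_1)\le\bar C$, and Lemma 2 gives $D(x_{j+1})\le\zeta(D(x_j)+1)$. Thus
$$
D(x_r)\le\bar C\zeta^{r-1}+2\zeta\le\tfrac18(8\cdot10^{-4})^r+16\cdot10^{-4}\le17\cdot10^{-4}.
$$
The same holds for $x_r'$.

Let $f,f'$ be the conditional densities of $x_r,x_r'$ with respect to the uniform measure. By Pinsker's inequality, their total variation distance is at most $0.06$. Since $\mathcal R$ is a product over the two chains, Bayes' rule and Cauchy–Schwarz give
$$
\frac{\mathbb P_1(\mathcal R)}{\mathbb P_0(\mathcal R)}=\int ff'\ge\Big(\int\min\{f,f'\}\Big)^2\ge0.94^2>0.88 .\qquad∎
$$

### B.3 Main theorems

**Proof of Theorem 1.** We first work in exact arithmetic.

*(a) and (b).* In case (a), take $r=1$. Let $G_r:=\frac12g^\top p_r(H)g$, which means $\frac12\|g\|^2$ when $r=1$. Then
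$$
\mathcal E\le G_r\le\alpha_r\mathcal E .
$$
For $r=1$ this is (1). For quadratic losses it follows from (2) and $\mathcal E=\frac12g^\top H^{-1}g$.

For a uniform sign vector $\chi$ and fixed vectors $a,u$, we have $\mathbb E\langle a,\chi\rangle^2\langle\chi,u\rangle^2\le3\|a\|^2\|u\|^2$. Hence $S_j^\top S_ju$ has mean $u$ and covariance at most $\frac3m\|u\|^2I$.

Define $u_1:=g$ and $u_{j+1}:=HS_j^\top S_ju_j$, so that $y_j=S_ju_j$. By induction,
$$
\mathbb E\|u_j\|^2\le\big((1+\kappa)^2(1+3d/m)\big)^{j-1}\|g\|^2 .
$$
The estimation error telescopes into martingale differences:
$$
\langle S_jg,y_j\rangle-g^\top H^{j-1}g=\sum_{i=1}^j(H^{j-i}g)^\top(S_i^\top S_i-I)\,u_i .
$$
Its second moment is therefore at most
$$
\frac{3r}m(1+\kappa)^{2r}(1+3d/m)^{r-1}\|g\|^4 .
$$
With $m=\lceil Bd^{1-1/r}\rceil$ and $B\ge1$, this is $O(\|g\|^4/B)$.

Choose $\delta\in(0,1]$ with $(1+\delta)(1+\delta/2)\alpha_r\le\alpha$. By (1), $G_r\ge\|g\|^2/(2+2\kappa)$. For a large constant $B$, Chebyshev's inequality then shows that $\frac12\sum_jc_j\langle S_jg,y_j\rangle$ lies within a factor $1\pm\delta/2$ of $G_r$, with probability at least $2/3$. On that event, $\mathcal E\le\hat G-\varepsilon/2\le\alpha\mathcal E$.

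*(c).* Run gradient descent from $w$ with step size $1/(1+\kappa)$, summing gradients along the tree. After a constant number $t$ of steps, the error is at most $(1-1/\alpha)\mathcal E$. Then $\alpha(F(w)-F(w_t))\in[\mathcal E,\alpha\mathcal E]$. The nodes compute this number by summing their local differences, and add $\varepsilon/2$.

*Rounding.* Each protocol has a constant number of stages, and $\|S_j\|\le\sqrt d\le\Gamma$. All transmitted values are thus bounded by a fixed polynomial in $K\Gamma$. So is the sensitivity of the output to errors in these values. Rounding them to $O(\log(K\Gamma/\varepsilon))$ bits changes the output by at most $\varepsilon/2$. ∎

**Proof of Theorem 2.**

*(a).* Choose $s>0$ with $\alpha<1+s^2<1+\kappa$. Since $\ell''(0)=1$, we have $\varphi(t)=(\frac12+o(1))t^2$ as $t\to0$. The maximizer defining $\psi(x)$ satisfies $|t|\le|x|$, so
$$
\frac{\psi(x)}{x^2}\to\frac1{2(1+s^2)}\qquad\text{as }x\to0 .
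$$
Taking $t=x$ and using $\varphi(sx)=o(x^2)$ shows that $\psi(x)/x^2\to\frac12$ as $x\to+\infty$.

Let $\pi_0$ be uniform on $\{-v,v\}$. Let $\pi_1$ put mass $v^2/(Y^2+v^2)$ at a point $Y>0$ and the remaining mass at $-v^2/Y$. Both have mean zero and second moment $v^2$. As $v\to0$ and $Y\to\infty$,
$$
\frac{J_0}{v^2}\to\frac1{2(1+s^2)},\qquad\frac{J_1}{v^2}\ge\frac{\psi(Y)}{Y^2+v^2}\to\frac12 .
$$
So $J_1>\alpha J_0$ for some fixed $v$ and $Y$, and Lemma 3 applies.

*(b).* Take $s^2=\kappa/2$. Suppose that $\psi$ were a polynomial of degree at most two. The bounds on $\psi$ would force it to be a positive multiple of $x^2$. Its conjugate $\frac12t^2+\varphi(st)$ would then be quadratic, contrary to the assumption on $\ell$.

Hence $1,x,x^2,\psi$ are linearly independent. There is thus a finitely supported signed measure that annihilates the first three functions and gives $\psi$ a positive integral. Normalize its positive and negative parts to probability measures $\pi_1$ and $\pi_0$. They have equal means and equal second moments. The second moment is positive because the two measures differ. Therefore $J_1>J_0>0$, and Lemma 3 applies to every $\alpha\in(1,J_1/J_0)$. ∎

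**Proof of Theorem 3.** Let $N:=\lfloor(d-2)/(2r-1)\rfloor$, and give the rotations of Lemma 4 to $2r$ distinct nodes. Split the coordinates of $w$ into two scalars $a,a'$ and blocks $w_1,\dots,w_r,w_1',\dots,w_{r-1}'\in\mathbb R^N$. Any remaining coordinates appear only in the regularizer. Put $w_0:=ae$, $w_0':=a'e$ and $w_r':=w_r$, and define
$$
\Lambda(w):=\sum_{j=1}^r\Big(\|w_j-U_jw_{j-1}\|^2+\|w_j'-U_j'w_{j-1}'\|^2\Big).
$$
Each of the $2r$ terms, multiplied by $\kappa/16$, is the loss of $N$ samples with label zero. These samples belong to the owner of the corresponding rotation. Node 1 holds one further sample, with loss $\frac12(a-b)^2$ and $b:=\sqrt{32r}$.

Each block occurs in at most two terms, so $\Lambda(w)\le4\|w\|^2$. Thus $\|A\|^2\le\kappa/2+1\le\kappa$. We certify the model $0$, for which
$$
F(w)-F(0)=\tfrac12\|w\|^2+\tfrac12a^2-ba+\tfrac\kappa{16}\Lambda(w).
$$

*Under $\mathbb P_1$.* Here $x_r=x_r'$. Take $a=a'=t$, $w_j=tx_j$ and $w_j'=tx_j'$. Then $\Lambda(w)=0$ and $F(w)-F(0)=(r+1)t^2-bt$. Hence
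$$
\mathcal E\ge\frac{b^2}{4(r+1)}\ge4 .
$$

*Under $\mathbb P_0$.* With probability at least $1-2/N$ we have $\langle x_r,x_r'\rangle^2\le\frac12$. On this event, telescoping along both chains and applying Cauchy–Schwarz gives, for every $w$,
$$
\tfrac12a^2\le\|ax_r-a'x_r'\|^2\le2r\,\Lambda(w).
$$
Therefore
$$
\mathcal E\le\max_a\Big\{ba-\frac{\kappa a^2}{64r}\Big\}=\frac{512r^2}\kappa\le\frac2\alpha .
$$

Let node 1 announce one more bit, accepting if $\hat G\le3$. Then $\mathbb P_0[\text{accept}]\ge\frac23-\frac2N$ and $\mathbb P_1[\text{accept}]\le\frac13$. For large $N$ this violates the conclusion of Lemma 4. The certificate must therefore send more than $10^{-4}N^{1-1/r}-6$ bits. Since $r\ge2$, and $N\ge d/(3r)$ when $d/r$ is large, the theorem follows. ∎
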